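# Equivalence of the Aubin property and strong regularity for cone reducible optimization problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Karush–Kuhn–Tucker mapping of a canonically perturbed optimization problem with $C^2$ data and a constraint $g(x)\in K$ in arbitrary Banach spaces. Its Aubin property is shown to be equivalent to strong regularity whenever the closed convex set $K$ is asymptotically conic at the reference pair. This condition holds for all $C^2$-cone reducible sets, for finite-dimensional polyhedric sets, and for every closed convex set if the multiplier vanishes. In reflexive spaces, the equivalence also holds for the product of a cone, active at its vertex, and a closed convex set with vanishing multiplier. No compactness, Fredholm property, or local optimality is assumed. The proofs replace degree theory by a comparison of critical values.

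## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $f\colon X\to\mathbb R$ and $g\colon X\to Y$ be twice continuously Fréchet differentiable, and let $K\subset Y$ be closed and convex. For a parameter $p=(\xi,\upsilon)\in X^\star\times Y$, consider
$$\min_x\quad f(x)-\langle\xi,x\rangle\quad\text{s.t.}\quad g(x)+\upsilon\in K.\tag{P}$$
With the Lagrangian $\mathcal L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$, the Karush–Kuhn–Tucker (KKT) pairs of (P) form the set
$$\Upsilon(p):=\{(x,\lambda)\in X\times Y^\star\mid \mathcal L'_x(x,\lambda)=\xi,\ \lambda\in\mathcal N_K(g(x)+\upsilon)\}.$$
We fix $\bar z=(\bar x,\bar\lambda)\in\Upsilon(0)$ and put $\bar y:=g(\bar x)$. The *Aubin property* asks for $\kappa\ge1$ and $r>0$ with
$$\forall p,\tilde p\in B_r(0)\colon\quad \Upsilon(p)\cap B_r(\bar z)\subset\Upsilon(\tilde p)+\kappa\|\tilde p-p\|B_1(0).\tag{AP}$$
*Strong regularity* [14] asks for a neighborhood $O$ of $\bar z$ such that
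$$p\mapsto\Upsilon(p)\cap O\ \text{ is single-valued and Lipschitz continuous near }0.\tag{SR}$$
Clearly, (SR) implies (AP). The converse says that stability forces uniqueness.

Mehlitz and Wachsmuth [13] relate stability and uniqueness of Lagrange multipliers in Banach spaces when the primal point is held fixed. In their final section, they propose to study the stability of the full mapping $\Upsilon$. With $x$ fixed, uniqueness follows easily from their one-sided stability condition. Whether (AP) yields uniqueness of KKT pairs is a harder question.

In finite dimensions, Dontchev and Rockafellar [6] proved that (AP) implies (SR) for polyhedral $K$. Second-order cone and semidefinite programs were treated at local minimizers in [4, 3], and composite problems under additional second-order assumptions in [9]. The closest result to ours is due to Ma and Sun [12]. They obtain the implication for generalized equations over all finite-dimensional $C^2$-cone reducible sets, and they show that it fails for some convex set in $\mathbb R^3$. The proofs in [6, 12] rest on determinants and on the Brouwer degree, respectively. Neither is available in Banach spaces without some compactness. For monotone mappings, uniqueness follows from lower semicontinuity [11], but this addresses convex problems.

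Our first main result, Theorem 5.1, states that (AP) and (SR) are equivalent in arbitrary Banach spaces if $K$ is *asymptotically conic* at $(\bar y,\bar\lambda)$. In particular, the theorem of Ma and Sun holds for KKT systems with $C^2$-cone reducible $K$ in every Banach space. Our second main result, Theorem 5.4, assumes reflexive spaces. It treats $K=K_1\times K_2$, where $K_1$ is a cone active at its vertex and $K_2$ is a closed convex set with vanishing multiplier. This includes nonnegativity constraints in $L^2$ at every KKT pair.

Both results rely on Theorem 3.2, which holds for every closed convex $K$. Under (AP), two distinct KKT pairs can always be driven apart until their objective values differ to second order. Near a cone, a suitable deformation shows that such a difference cannot occur.

Section 2 collects notation and known facts. Section 3 compares critical values, and Section 4 introduces asymptotically conic sets. The main results and some examples follow in Section 5, and Section 6 concludes.

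## 2. Notation

Closed balls are denoted by $B_r(\cdot)$. We write $\mathcal T_K$ and $\mathcal N_K$ for the tangent and normal cones of convex analysis, $C^\circ$ for the polar cone, and $U^\perp$ for the annihilator. Parameters carry the norm $\|p\|:=\|\xi\|+\|\upsilon\|$, and all other products carry the maximum norm. For $p=(\xi,\upsilon)$ and $z=(x,\lambda)$, let
$$[p,z]:=\langle\lambda,\upsilon\rangle-\langle\xi,x\rangle,\qquad\text{so that}\qquad \sup_{\|p\|\le1}[p,z]=\|z\|.$$

We note that (AP) implies (SR) as soon as, for some $\rho\in(0,r]$, the set $\Upsilon(p)\cap B_\rho(\bar z)$ has at most one element for each $p\in B_\rho(0)$. Indeed, for $\|p\|,\|\tilde p\|\le\rho/(3\kappa)$, (AP) provides $z\in\Upsilon(p)\cap B_{\rho/3}(\bar z)$ and then $\tilde z\in\Upsilon(\tilde p)\cap B_\rho(\bar z)$ with $\|\tilde z-z\|\le\kappa\|\tilde p-p\|$.

The following result combines the theorems of Lyusternik–Graves and Robinson, see [7, Theorems 5E.1 and 5F.1].

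**Proposition 2.1.** *Let $F$ be a set-valued mapping with closed graph between Banach spaces. Let $h$ be single-valued, vanish at the reference point, and have Lipschitz modulus $\ell$ there. If $F^{-1}$ has the Aubin property (a single-valued Lipschitz localization) with modulus $\kappa$, and $\kappa\ell<1$, then so does $(F+h)^{-1}$, with modulus at most $\kappa/(1-\kappa\ell)$.*

Put $A:=g'(\bar x)$ and $H:=\mathcal L''_{xx}(\bar x,\bar\lambda)$. The operator $H\in L(X,X^\star)$ is symmetric. By Proposition 2.1, neither (AP) nor (SR) changes if we pass to the *linear-quadratic problem* with data $\langle f'(\bar x),x\rangle+\frac12\langle Hx,x\rangle$ and $\bar y+Ax$, and reference pair $(0,\bar\lambda)$. Its KKT system is
$$Hx+A^\star(\lambda-\bar\lambda)=\xi,\qquad\lambda\in\mathcal N_K(y),\qquad y=\bar y+Ax+\upsilon.\tag{2.1}$$
Let $\Delta$ denote the difference between two solutions of (2.1), possibly for different parameters. The symmetry of $H$ gives, for every $(x,\mu)\in X\times Y^\star$,
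$$[\Delta p,(x,\mu)]=\langle\mu,\Delta y\rangle-\langle\Delta\lambda,Ax\rangle-\langle Hx+A^\star\mu,\Delta x\rangle.\tag{2.2}$$

## 3. Comparing critical values

In this section, $K$ is an arbitrary closed convex set. For $z=(x,\lambda)\in\Upsilon(p)$, we call $\varphi(p,z):=f(x)-\langle\xi,x\rangle$ the *critical value*. We begin with a version of the classical envelope formula.

**Lemma 3.1.** *There are $c_0\ge1$ and $r>0$ such that*
$$\big|\varphi(\tilde p,\tilde z)-\varphi(p,z)-[\tilde p-p,z]\big|\le c_0\big(\|\tilde p-p\|+\|\tilde z-z\|\big)^2$$
*for all $p,\tilde p\in B_r(0)$, $z\in\Upsilon(p)\cap B_r(\bar z)$, and $\tilde z\in\Upsilon(\tilde p)\cap B_r(\bar z)$.*

*Proof.* Let $y:=g(x)+\upsilon$ and $\tilde y:=g(\tilde x)+\tilde\upsilon$. Since $\xi=\mathcal L'_x(x,\lambda)$, the expression inside the absolute value equals
$$\big(\mathcal L(\tilde x,\lambda)-\mathcal L(x,\lambda)-\mathcal L'_x(x,\lambda)(\tilde x-x)\big)-\langle\tilde\xi-\xi,\tilde x-x\rangle-\langle\lambda,\tilde y-y\rangle.$$
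The first term is of second order by Taylor's theorem. For the last one, the definition of the normal cone yields $0\le-\langle\lambda,\tilde y-y\rangle\le\langle\tilde\lambda-\lambda,\tilde y-y\rangle$. ∎

A triple $(p,z,z')$ is said to have *size at most $\rho$* if $\|p\|\le\rho$ and $z,z'\in\Upsilon(p)\cap B_\rho(\bar z)$. Let $\omega(\rho)$ be the supremum of $\varphi(p,z)-\varphi(p,z')$ over all such triples.

**Theorem 3.2.** *Let (AP) hold. Then (SR) holds if and only if $\liminf_{\rho\downarrow0}\omega(\rho)/\rho^2=0$.*

*Proof.* Under (SR), we have $\omega(\rho)=0$ for small $\rho$. Now suppose that (SR) fails. Choose $r$ suitable for both (AP) and Lemma 3.1, and set
$$\eta:=\frac1{8c_0(1+\kappa)^2},\qquad c_1:=\frac1{16\sqrt{c_0}}.$$
Fix $\rho\in(0,r]$.

We first describe a single step. Let $(p,z,z')$ have size at most $\rho/2$, with $z\ne z'$ and $D:=\varphi(p,z)-\varphi(p,z')\ge0$. Choose $e$ with $\|e\|\le1$ and $[e,z-z']\ge\frac12\|z-z'\|$. Put $\tau:=\eta\|z-z'\|$ and $\tilde p:=p+\tau e$. By (AP), there are $\tilde z,\tilde z'\in\Upsilon(\tilde p)$ within distance $\kappa\tau$ of $z$ and $z'$, respectively. As $\kappa\tau\le\rho/8$, the new triple has size at most $\rho$. By Lemma 3.1, its difference of critical values satisfies
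$$\tilde D\ge D+\frac{\tau^2}{2\eta}-2c_0(1+\kappa)^2\tau^2=D+\frac{\tau^2}{4\eta}.$$
The same lemma gives $\sqrt D\le\sqrt{c_0}\,\tau/\eta$. Therefore,
$$(\sqrt D+c_1\tau)^2\le D+\frac{\tau^2}{8\eta}+c_1^2\tau^2\le\tilde D.\tag{3.1}$$
In particular, $\tilde D>0$ and $\tilde z\neq\tilde z'$.

Since (SR) fails, there is a triple of size at most $\rho/4$ with $z\ne z'$, and we label it so that $D\ge0$. Starting there, we repeat the step as long as the sum $\ell$ of the step sizes used so far is below $\rho/(4\kappa)$. During this time, the size stays at most $\rho/2$. The procedure terminates because $\tau\ge\eta\sqrt{D/c_0}$, while $D$ increases and is positive after the first step. Summing (3.1) in the form $\sqrt{\tilde D}\ge\sqrt D+c_1\tau$, we arrive at
$$\sqrt{\omega(\rho)}\ge c_1\ell\ge\frac{c_1\rho}{4\kappa}.$$
As $\rho\in(0,r]$ was arbitrary, the claim follows. ∎

## 4. Asymptotically conic sets

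The graph of the normal cone mapping of a cone is invariant under scaling of either variable. We require one such invariance, only to first order and only after a curvature term has been removed. For a symmetric operator $B\in L(Y,Y^\star)$, let
$$G:=\{(w,\nu)\in Y\times Y^\star\mid\bar\lambda+Bw+\nu\in\mathcal N_K(\bar y+w)\}.$$

**Definition 4.1.** The set $K$ is *asymptotically conic* at $(\bar y,\bar\lambda)$ if, for some symmetric $B$ and one of the two families
$$\text{(I)}\quad T_t(w,\nu):=(tw,\nu),\qquad\qquad\text{(II)}\quad T_t(w,\nu):=(w,t\nu),$$
we have, for each fixed $t\ge0$,
$$\operatorname{dist}(T_t\sigma,G)=o(\|\sigma\|)\qquad\text{as }\sigma\to0,\ \sigma\in G.$$

Following [2, Definition 3.135], $K$ is *$C^2$-cone reducible* at $\bar y$ if it coincides near $\bar y$ with $\Xi^{-1}(C)$. Here $C$ is a closed convex cone in a Banach space, $\Xi$ is of class $C^2$, $\Xi(\bar y)=0$, and $\Xi'(\bar y)$ is surjective. We do not need $C$ to be pointed. As in [13], we put $\overline K:=\{y\in K\mid\langle\bar\lambda,y-\bar y\rangle=0\}$. The set $K$ is *polyhedric* with respect to $(\bar y,\bar\lambda)$ if $\mathcal T_{\overline K}(\bar y)=\mathcal T_K(\bar y)\cap\bar\lambda^\perp$.

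**Proposition 4.2.** *Each of the following conditions implies that $K$ is asymptotically conic at $(\bar y,\bar\lambda)$.*

1. *The set $K$ is $C^2$-cone reducible at $\bar y$.*
2. *There is $c>0$ with $\operatorname{dist}(y,\overline K)\le c\langle\bar\lambda,\bar y-y\rangle$ for all $y\in K$ near $\bar y$. This is always true if $\bar\lambda=0$.*
3. *The space $Y$ is finite dimensional, and $K$ is polyhedric with respect to $(\bar y,\bar\lambda)$.*

*Proof.* (1) For $y\in K$ near $\bar y$, the operators $\Xi'(y)^\star$ are uniformly bounded below, and $\mathcal N_K(y)=\Xi'(y)^\star\mathcal N_C(\Xi(y))$. Write $\bar\lambda=\Xi'(\bar y)^\star\bar\zeta$, and let $B$ be the second derivative of $\langle\bar\zeta,\Xi(\cdot)\rangle$ at $\bar y$.

Given a small $\sigma=(w,\nu)\in G$, write $\bar\lambda+Bw+\nu=\Xi'(\bar y+w)^\star\zeta$ with $\zeta\in\mathcal N_C(\Xi(\bar y+w))$. Then $\zeta-\bar\zeta=O(\|\sigma\|)$. Hence every $\tilde w=O(\|\sigma\|)$ satisfies
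$$\Xi'(\bar y+\tilde w)^\star\zeta-\bar\lambda-B\tilde w=\Xi'(\bar y)^\star(\zeta-\bar\zeta)+o(\|\sigma\|).\tag{4.1}$$
Fix $t\ge0$. Since $\Xi(\bar y+tw)-t\,\Xi(\bar y+w)=O(\|w\|^2)$, the Lyusternik–Graves theorem yields $w_t=tw+O(\|w\|^2)$ with $\Xi(\bar y+w_t)=t\,\Xi(\bar y+w)$. As $C$ is a cone, $\zeta$ is normal to $C$ at this point as well. Thus $(w_t,\nu_t)\in G$, where $\nu_t$ is the left-hand side of (4.1) for $\tilde w=w_t$. Using (4.1) for $w$ and $w_t$ gives $\nu_t=\nu+o(\|\sigma\|)$. So family (I) works.

(2) Let $y$ be near $\bar y$ and $\|\mu\|<1/c$. If $\bar\lambda+\mu\in\mathcal N_K(y)$, then every $y_0\in\overline K$ satisfies
$$0\le\langle\bar\lambda+\mu,y-y_0\rangle\le-\tfrac1c\operatorname{dist}(y,\overline K)+\|\mu\|\|y-y_0\|.$$
Hence $y\in\overline K$, and $\mu\in\mathcal N_{\overline K}(y)$ follows. Conversely, let $\mu\in\mathcal N_{\overline K}(y)$. For $y'\in K$ near $\bar y$ and $y_0\in\overline K$, we get
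$$\langle\bar\lambda+\mu,y'-y\rangle\le-\tfrac1c\operatorname{dist}(y',\overline K)+\|\mu\|\|y'-y_0\|.$$
Taking the infimum over $y_0$ shows $\bar\lambda+\mu\in\mathcal N_K(y)$. With $B=0$, the set $G$ thus coincides near the origin with $\{(w,\nu)\mid\nu\in\mathcal N_{\overline K}(\bar y+w)\}$, which is invariant under family (II).

(3) We equip $Y$ with an inner product and put $B=0$ and $C:=\mathcal T_K(\bar y)\cap\bar\lambda^\perp$. By [10], the projection $P_K$ is directionally differentiable at $\bar y+\bar\lambda$ with derivative $P_C$. Since $P_K$ is Lipschitz continuous and $\dim Y<\infty$,
$$w(u):=P_K(\bar y+\bar\lambda+u)-\bar y=P_Cu+o(\|u\|).$$
The set $G$ consists of the points $(w(u),u-w(u))$, and $\operatorname{gph}\mathcal N_C$ consists of the points $(P_Cu,u-P_Cu)$. So a point $\sigma$ of either set has distance $o(\|\sigma\|)$ from the other. It remains to note that $\operatorname{gph}\mathcal N_C$ is invariant under both families. ∎

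## 5. Uniqueness from stability

We are ready for our first main result.

**Theorem 5.1.** *Let $X$ and $Y$ be Banach spaces, and let $K$ be asymptotically conic at $(\bar y,\bar\lambda)$. Then (AP) and (SR) are equivalent. In particular, this holds if $K$ is $C^2$-cone reducible at $\bar y$.*

The idea is easiest to see for a cone $K$ with $\bar y=0$. Given two KKT pairs $z$ and $z'$, we tighten the constraint until $z'$ is active at the vertex. Then $z'$ remains a KKT pair, while the critical value along a continuation of $z$ can only increase. At the vertex, the two pairs have to coincide. Hence the value of $z$ was at most that of $z'$, and the roles can be exchanged. The coincidence at the vertex, Step 2 below, is a counterpart of the uniqueness of certain preimages used in [12].

*Proof.* Assume (AP). We may work with (2.1). Fix a sequence $\rho\downarrow0$ and, for each $\rho$, a triple $(p,z,z')$ of size at most $\rho$. By Theorem 3.2, it is enough to prove
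$$\varphi(p,z)-\varphi(p,z')=o(\rho^2).\tag{5.1}$$
All points below depend on $\rho$, and Landau symbols refer to this sequence.

To a solution of (2.1), we assign the *coordinates* $\sigma=(w,\nu)\in G$ given by $w:=y-\bar y$ and $\nu:=\lambda-\bar\lambda-Bw$. Two observations are needed.

First, a solution can be *shifted* to any other point $\sigma+(\Delta w,\Delta\nu)\in G$. To do so, keep $x$, and add $\Delta\lambda:=B\Delta w+\Delta\nu$ to $\lambda$ and $(A^\star\Delta\lambda,\Delta w)$ to $p$.

Second, let $z,z'$ solve (2.1) for a common parameter, with coordinates $(w,\nu)$ and $(w',\nu')$. For the difference $\Delta$ of any two further solutions, (2.2) and the symmetry of $B$ give
$$[\Delta p,z-z']=\langle\nu-\nu',\Delta w\rangle-\langle\Delta\nu,w-w'\rangle.\tag{5.2}$$

We call a sequence $\sigma=O(\rho)$ *admissible* if $\operatorname{dist}(\sigma,G)=o(\rho)$. By assumption, each $T_t$ preserves admissibility.

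*Step 1. Admissible sequences $(w,\nu)$ and $(w',\nu')$ satisfy $\langle\nu-\nu',w-w'\rangle\ge-o(\rho^2)$.*

The monotonicity of $\mathcal N_K$ implies
$$\langle\nu-\nu',w-w'\rangle+\|B\|\|w-w'\|^2\ge-o(\rho^2).$$
Apply this to the images under $T_t$, $t>0$, and divide by $t$. Then $\|B\|$ is replaced by $t\|B\|$ in case (I) and by $\|B\|/t$ in case (II). Since $t$ is arbitrary, the claim follows.

*Step 2. If a triple $(p,z,z')$ has size $O(\rho)$ and the mixed point $(w,\nu')$ is admissible, then $z-z'=o(\rho)$.*

Shift $z$ to a point $(w,\nu')+o(\rho)$ of $G$, and call the result $\hat z\in\Upsilon(\hat p)$. Fix $\varepsilon>0$, and choose $e$ with $\|e\|\le1$ and $[e,z-z']\ge\frac12\|z-z'\|$. By (AP), there is a solution for $\hat p+\varepsilon\rho e$ whose coordinates differ from those of $\hat z$ by some $(\Delta w,\Delta\nu)$ of norm at most $c\varepsilon\rho$. Here $c$ depends only on $\kappa$, $A$, and $B$. Comparing this solution with $z$ and with $z'$ by Step 1, we find
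$$\langle\nu'-\nu+\Delta\nu,\Delta w\rangle\ge-o(\rho^2),\qquad\langle\Delta\nu,w-w'+\Delta w\rangle\ge-o(\rho^2).$$
Together with (5.2), this gives
$$\tfrac12\varepsilon\rho\|z-z'\|\le2\langle\Delta\nu,\Delta w\rangle+o(\rho^2)\le2c^2\varepsilon^2\rho^2+o(\rho^2).$$
As $\varepsilon$ is arbitrary, the claim follows.

*Step 3. Proof of (5.1).*

Fix $n\in\mathbb N$, and let $\sigma'=(w',\nu')$ be the coordinates of $z'$. For $k=0,\dots,n$, choose $\sigma'_k\in G$ with $\sigma'_0=\sigma'$ and
$$\sigma'_k=T_{1-k/n}\,\sigma'+o(\rho).$$
Shifting $z'$ to $\sigma'_k$ gives $z'_k\in\Upsilon(p_k)$. Starting from $z_0:=z$, we use (AP) to find $z_k\in\Upsilon(p_k)$ with $\|z_{k+1}-z_k\|\le\kappa\|p_{k+1}-p_k\|$. Let $\sigma_k=(w_k,\nu_k)$ be the coordinates of $z_k$.

For small $\rho$, the increments of $p_k$, $z_k$, and $z'_k$ are at most $c\rho/n$. Here and below, $c$ denotes constants independent of $n$ and $\rho$. Put $D_k:=\varphi(p_k,z_k)-\varphi(p_k,z'_k)$. Lemma 3.1 yields
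$$\big|D_{k+1}-D_k-[p_{k+1}-p_k,z_k-z'_k]\big|\le c\rho^2/n^2.\tag{5.3}$$

In case (I), we have $\sigma'_{k+1}-\sigma'_k=(-w'/n,0)+o(\rho)$. By (5.2) and Step 1, applied to $\sigma'$ and $T_0\sigma_k=(0,\nu_k)$,
$$[p_{k+1}-p_k,z_k-z'_k]=\tfrac1n\langle\nu'-\nu_k,w'\rangle+o(\rho^2)\ge-o(\rho^2).$$
Moreover, the mixed point $(w'_n,\nu_n)=T_0\sigma_n+o(\rho)$ is admissible.

In case (II), we have $\sigma'_{k+1}-\sigma'_k=(0,-\nu'/n)+o(\rho)$ and $T_0\sigma_k=(w_k,0)$. In the same way,
$$[p_{k+1}-p_k,z_k-z'_k]=\tfrac1n\langle\nu',w_k-w'\rangle+o(\rho^2)\le o(\rho^2),$$
and the mixed point $(w_n,\nu'_n)=T_0\sigma_n+o(\rho)$ is admissible.

In both cases, Step 2 gives $z_n-z'_n=o(\rho)$, so $D_n=o(\rho^2)$ by Lemma 3.1. Summing (5.3), we bound $D_0$ in case (I), and $-D_0$ in case (II), from above by $c\rho^2/n+o(\rho^2)$. Exchanging $z$ and $z'$ gives the same bound for $|D_0|$. Since $n$ is arbitrary, (5.1) follows. ∎

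No structure of $K$ is needed if the Aubin property persists while the multiplier is moved into the objective. For $t\in[0,1]$, let $(\mathrm P_t)$ be problem (P) with $f$ replaced by $f+(1-t)\langle\bar\lambda,g(\cdot)\rangle$. It has the KKT pair $(\bar x,t\bar\lambda)$.

**Corollary 5.2.** *Let $K$ be any closed convex set. If $(\mathrm P_t)$ satisfies (AP) at $(\bar x,t\bar\lambda)$ for every $t\in[0,1]$, then it satisfies (SR) there for every $t\in[0,1]$.*

*Proof.* For $t=0$, this follows from Theorem 5.1 and Proposition 4.2 (2). The linear-quadratic system of $(\mathrm P_t)$ is (2.1) with $t\bar\lambda$ in place of $\bar\lambda$. It arises from the system for $t=0$ by adding $tA^\star\bar\lambda$ to $\xi$. Hence (SR) holds for small $t$.

For $t>0$, dividing $\lambda$ and $\xi$ by $t$ turns the system into (2.1) with $H/t$ in place of $H$. Fix $s\in(0,1]$. By Proposition 2.1, the Aubin moduli of these systems are bounded for $t$ near $s$. Under (SR), the Aubin modulus is the Lipschitz modulus of the localization. Using Proposition 2.1 again, we find a neighborhood of $s$ in which (SR) holds either for all $t$ or for none. As $(0,1]$ is connected, the claim follows. ∎

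Next we turn to products in which one factor calls for family (I) and the other for family (II). We will repeatedly use the following fact about a convex set $C$ with $0\in C$:
$$\text{for }b\in\operatorname{span}C,\text{ there are arbitrarily small }a\in C\text{ with }a\pm sb\in C\text{ for some }s>0.\tag{5.4}$$
Indeed, $b$ is a multiple of $a'-a''$ for some $a',a''\in C$, and $a=\varepsilon(a'+a'')/2$ works for $\varepsilon\in(0,1]$.

**Lemma 5.3.** *Let $E$ be reflexive, let $C\subset E$ be closed and convex with $0\in C$ and dense span, and let $M\in L(E^\star,E)$ be symmetric. Assume that*
$$S(q):=\{(a,u)\in\operatorname{gph}\mathcal N_C\mid a+Mu=q\}$$
*has the Aubin property at the origin. Then there is $c>0$ such that all $(a,u),(a',u')\in\operatorname{gph}\mathcal N_C$ near the origin satisfy*
$$\langle u-u',a-a'+M(u-u')\rangle\ge c\|u-u'\|^2.$$

*Proof.* Consider (P) on $X=E^\star\times E$ with $f(x)=-\frac12\langle x_1,Mx_1\rangle-\langle x_1,x_2\rangle$, $g(x)=x_2$, and $K=C$. Its KKT system is equivalent to
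$$x_1=\lambda-\xi_2,\qquad(x_2+\upsilon,\lambda)\in S(\upsilon-\xi_1+M\xi_2).$$
So (AP) holds at the origin. By Theorem 5.1 and Proposition 4.2 (2), $S$ has a single-valued localization $q\mapsto(a(q),u(q))$ with some Lipschitz constant $\kappa$ on an open ball $O$ around $0$. If $O$ is small, then $u=0$ on $C\cap O$.

Let $\psi(q):=\frac12\langle u(q),Mu(q)\rangle$. For an increment $\Delta q$,
$$\Delta\psi=\langle u,\Delta q\rangle-\langle u,\Delta a\rangle+O(\|\Delta q\|^2),\qquad0\le-\langle u,\Delta a\rangle\le\langle\Delta u,\Delta a\rangle.$$
Hence $\psi'=u$.

We show $\psi\ge0$ by a monotonicity formula in the spirit of [15]. Given $q\in O$ and $\varepsilon>0$, choose $b\in\operatorname{span}C$ with $\|q-b\|\le\varepsilon$. Take $a_0\in C\cap O$ as in (5.4), and put $q_s:=a_0+s(q-a_0)$. Then
$$s\,\tfrac{\mathrm d}{\mathrm ds}\psi(q_s)=\langle u(q_s),a(q_s)-a_0\rangle+2\psi(q_s)\ge2\psi(q_s),$$
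so $\psi(q_s)/s^2$ is nondecreasing on $(0,1]$. For small $s$, the point $a_0+s(b-a_0)$ lies in $C\cap O$, whence $\|u(q_s)\|\le\kappa\varepsilon s$. This gives $\psi(q)\ge-\frac12\|M\|\kappa^2\varepsilon^2$, and thus $\psi(q)\ge0$.

Now let $q,q'$ be close to $0$, and write $a':=a(q')$ and $u':=u(q')$. For $t\in[0,1]$, put $\tilde q_t:=q-(1-t)Mu'$ and
$$\chi(t):=\psi(\tilde q_t)-t\langle u',\tilde q_0-a'\rangle-\tfrac{t^2}2\langle u',Mu'\rangle.$$
By the symmetry of $M$, we have $\chi'(t)=\langle u',a'-a(\tilde q_t)\rangle\ge0$. Hence $\chi(1)\ge\chi(0)=\psi(\tilde q_0)\ge0$, that is,
$$\psi(q)\ge\psi(q')+\langle u',q-q'\rangle.$$

We finish with the usual argument for the Baillon–Haddad inequality [1]. For small $e$,
$$\psi(q')+\langle u',q+e-q'\rangle\le\psi(q+e)\le\psi(q)+\langle u(q),e\rangle+\tfrac\kappa2\|e\|^2.$$
Optimizing over $\|e\|=\|u(q)-u'\|/\kappa$ yields
$$\psi(q)-\psi(q')-\langle u',q-q'\rangle\ge\|u(q)-u'\|^2/(2\kappa).$$
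Adding the same inequality with $q$ and $q'$ exchanged proves the claim with $c=1/\kappa$. ∎

**Theorem 5.4.** *Let $X$ and $Y=Y_1\times Y_2$ be reflexive, and let $K=K_1\times K_2$, where $K_1$ is a closed convex cone and $K_2$ is a closed convex set. If $\bar y_1=0$ and $\bar\lambda_2=0$, then (AP) and (SR) are equivalent.*

*Proof.* Assume (AP). We work with (2.1), translate $K_2$ so that $\bar y=0$, and write $\mu=\lambda-\bar\lambda$. Let
$$C_1:=K_1^\circ-\{\bar\lambda_1\},\qquad C_2:=K_2,\qquad E_i:=\operatorname{cl}\operatorname{span}C_i,\qquad V:=K_1\cap(-K_1).$$
Both $C_i$ contain $0$, and $E_1=V^\perp$ by reflexivity. Put $C:=C_1\times C_2$, $E:=E_1\times E_2$, and $U:=V\times E_2\subset Y$.

*Step 1. The operator $(x,\mu)\mapsto(Hx+A^\star\mu,Ax+U)$ is an isomorphism from $X\times U^\perp$ onto $X^\star\times Y/U$.*

This is a symmetric operator from a reflexive space to its dual, so it is enough to bound it below. We claim that
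$$\|(x,\mu)\|\le\kappa\big(\|Hx+A^\star\mu\|+\|Ax-d\|\big)\qquad\forall x\in X,\ \mu\in U^\perp,\ d\in U.\tag{5.5}$$
By density, we may assume $\mu_1\in\operatorname{span}C_1$ and $d_2\in\operatorname{span}C_2$. By (5.4), there are small $a_i\in C_i$ and $s>0$ with $a_1\pm s\mu_1\in C_1$ and $a_2\pm sd_2\in C_2$. Put $\hat y:=(0,a_2)$ and $\hat\lambda:=\bar\lambda+(a_1,0)$. Then $(0,\hat\lambda)$ solves (2.1) for the small parameter $(A^\star(\hat\lambda-\bar\lambda),\hat y)$. Moreover, $(\hat y\pm sd,\hat\lambda)$ and $(\hat y,\hat\lambda\pm s\mu)$ belong to $\operatorname{gph}\mathcal N_K$.

Perturb this parameter by $\tau e$ with $\|e\|\le1$, and apply (AP). Monotonicity with respect to the four points above gives $\langle\Delta\lambda,d\rangle=O(\tau^2)$ and $\langle\mu,\Delta y\rangle=O(\tau^2)$. Dividing (2.2) by $\tau$ and letting $\tau\downarrow0$, we bound $[e,(x,\mu)]$ by the right-hand side of (5.5). This proves (5.5).

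*Step 2. Reduction to a Schur complement, as in [14].*

Put $a:=(\mu_1,y_2)$ and $u:=(y_1|_{E_1},\mu_2|_{E_2})\in E^\star$. Then $\lambda\in\mathcal N_K(y)$ holds if and only if $a\in C$ and $u\in\mathcal N_C(a)$, where the normal cone is taken in $E$.

By Step 1, for given $p$ and $u$, exactly one pair $(x,\mu)$ satisfies $Hx+A^\star\mu=\xi$, has $a\in E$, and produces this $u$. It depends linearly and continuously on $(p,u)$, and we write $a=Rp-Mu$. The operator $R$ has the bounded right inverse $a\mapsto(A^\star(a_1,0),(0,a_2))$. Hence (2.1) is equivalent to
$$(a,u)\in\operatorname{gph}\mathcal N_C,\qquad a+Mu=q,\tag{5.6}$$
with $q=Rp$, and the solution mapping of (5.6) has the Aubin property at the origin.

For $p=0$, any two of the above pairs satisfy $\langle\mu,Ax'\rangle=-\langle Hx,x'\rangle=\langle\mu',Ax\rangle$. In terms of the blocks of $M$, this says that $M_{11}$ and $M_{22}$ are symmetric and that
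$$\langle u_1,M_{12}u_2\rangle=-\langle u_2,M_{21}u_1\rangle\qquad\forall u\in E^\star.\tag{5.7}$$

*Step 3. Lemma 5.3 applies to $(E_i,C_i,M_{ii})$ for $i=1,2$.*

Only the Aubin property has to be checked. We treat $i=1$; the other case is identical. Give the reflexive space $E_1$ an equivalent norm that is Fréchet differentiable away from $0$, see [5]. Let $\kappa$ now denote an Aubin constant of (5.6) for this norm.

Fix a small $\gamma^0=(a^0,u^0)\in\operatorname{gph}\mathcal N_{C_1}$ and a small $q_1\in E_1$. On $\operatorname{gph}\mathcal N_{C_1}$, consider $\phi(a_1,u_1):=\|q_1-a_1-M_{11}u_1\|$. Ekeland's principle [8] yields $\gamma=(a_1,u_1)$ with $\|\gamma-\gamma^0\|\le2\kappa\phi(\gamma^0)$ which minimizes $\phi+\|\cdot-\gamma\|/(2\kappa)$. It suffices to show $\phi(\gamma)=0$.

Suppose that $d:=q_1-a_1-M_{11}u_1\ne0$, and let $\pi\in E_1^\star$ be the derivative of the norm at $d$. Choose $b\in\operatorname{span}C_2$ with $\|b-M_{21}\pi\|\le1/(4\kappa)$, and a small $a_2\in C_2$ as in (5.4). The point $((a_1,a_2),(u_1,0))$ solves (5.6) for a small $q$. Adding $\tau(d/\|d\|,0)$ to this $q$, we find a solution whose increment $(\Delta a,\Delta u)$ has norm at most $\kappa\tau$. Testing the first row with $\pi$ and using (5.7) gives
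$$\tau=\langle\pi,\Delta a_1+M_{11}\Delta u_1\rangle-\langle\Delta u_2,M_{21}\pi\rangle.$$
By the minimality of $\gamma$, the first term is at most $\tau/2+o(\tau)$. Since $\Delta u_2\in\mathcal N_{C_2}(a_2+\Delta a_2)$ and $a_2\pm sb\in C_2$, we have $\langle\Delta u_2,b\rangle=O(\tau^2)$. So the second term contributes at most $\tau/4+O(\tau^2)$. For small $\tau$, this is a contradiction.

*Step 4. Uniqueness.*

Let $\Delta$ be the difference of two small solutions of (5.6) for the same $q$. By (5.7) and Lemma 5.3,
$$0=\langle\Delta u,\Delta a+M\Delta u\rangle=\sum_{i=1}^2\langle\Delta u_i,\Delta a_i+M_{ii}\Delta u_i\rangle\ge c\|\Delta u\|^2.$$
Thus $u$, and with it $(x,\lambda)$, is locally unique. Hence (SR) holds. ∎

**Example 5.5.** Let $X$ be reflexive, $Y=L^2(\Omega)$, and $K=L^2(\Omega)_+$. Split $\Omega$ into $\{\bar y=0\}$ and $\{\bar y>0\}$. By complementarity, $\bar\lambda$ vanishes on the second part, so Theorem 5.4 applies at every KKT pair. This is the type of constraint used in [13, Examples 4.2 and 5.7]. One may add equality constraints, cone constraints active at the vertex, and convex constraints with vanishing multiplier, all with values in reflexive spaces.

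Our last example shows that neither the KKT structure nor the assumptions on $K$ can simply be dropped.

**Example 5.6.** Let $M$ be the backward shift on $\ell^2$, and let $K=\ell^2$. The solution mapping of $\xi\in Mx+\mathcal N_K(x)$ has the Aubin property because $M$ is surjective, but its values are lines. So the results of [6, 12] for nonsymmetric generalized equations fail in Hilbert space.

On the other hand, [12, Section 5] provides a closed convex set $K\subset\mathbb R^3$ and a function $f$ for which $(\nabla f+\mathcal N_K)^{-1}$ has the Aubin property without being locally single-valued. For $g=\operatorname{id}$, the substitution $x\mapsto x+\upsilon$ identifies (2.1) with the linearization of this inclusion for the parameter $\xi+H\upsilon$. Hence (AP) does not imply (SR) for all closed convex sets.

## 6. Conclusions

We have shown that the Aubin property of the KKT mapping implies strong regularity in arbitrary Banach spaces if the constraint set is asymptotically conic, and in particular if it is $C^2$-cone reducible. In reflexive spaces, the same holds for the products in Theorem 5.4. In these situations, (AP) also yields the isolated calmness of the restricted multiplier mapping from [13], and hence uniqueness of the Lagrange multiplier.

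For general closed convex sets, Theorem 3.2 identifies the only obstruction: a second-order gap between the critical values of nearby KKT pairs. Theorems 5.1 and 5.4 do not cover two-sided pointwise bounds or obstacle constraints in Sobolev spaces at general KKT pairs, although Theorem 3.2 and Corollary 5.2 still apply there. It would be interesting to describe exactly those convex sets for which the gap cannot occur.
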